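\documentclass{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assume}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\NE}{\mathrm{NE}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\tb}{\tilde b}
\newcommand{\one}{\mathbf{1}}

\title{\textbf{Structural Decomposition in Bayesian Persuasion for Epidemic Containment: A Short Proof and a Correction}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A government that informs the public about an epidemic changes the precautions that individuals take, and these precautions spill over a network of contacts. Pathak and Kulkarni gave a four-part theorem that splits the government's best-case and worst-case objectives into network terms and utility terms. We give a short, self-contained proof of this theorem, with one necessary correction. The main step is a single identity. If individuals hold exponential clocks that run at their equilibrium efforts, then those who ring before all their neighbours form an independent set whose mean is the normalized equilibrium. This identity replaces the induction and exchange argument behind the earlier proof. The two limiting formulas of the theorem follow from one estimate, which also bounds their error. The correction concerns the worst-case probability of being safe. The stated formula fails on a five-node graph, and we prove that it holds exactly when some nonnegative vector sums to one on every closed neighbourhood.
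\end{abstract}

\section{Introduction}\label{sec:intro}

Precautions against an infection protect both the person who takes them and that person's contacts. People therefore free-ride on one another, and one public announcement can lead to many different equilibria. A government choosing what to announce seems to face a hard combinatorial problem for every belief it might induce.

Pathak and Kulkarni \cite{PaK} proposed a way to separate the network from the choice of announcement. They consider two objectives, aggregate effort and the probability that a random individual is safe, and evaluate each at the best and at the worst equilibrium. Their structural theorem \cite[Theorem 1]{PaK} expresses the four resulting values through graph constants and the effort $e^*$ of an isolated individual. The fourth value is obtained only in the limits where a concavity parameter $\sigma_b$ tends to $0$ or $1$. Their optimal disclosure policies are derived from this theorem.

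The proof in \cite{PaK} passes through two earlier papers. It imports four facts about equilibria from \cite{PK2}. The central one rests in turn on the main theorem of \cite{PK1}, which characterizes the weighted independence number by a linear complementarity problem. That theorem is proved by induction on the number of vertices, with a case split on the support of a maximizer and an exchange argument on an optimal independent set.

In this paper we prove the structural theorem from the definition of the game, in about a page. Let each individual hold an exponential clock whose rate is its equilibrium effort. Those who ring before all their neighbours form an independent set. An individual who makes a positive effort joins this set with probability
\[
\frac{\text{own effort}}{\text{effort of the closed neighbourhood}},
\]
and \emph{the equilibrium condition says precisely that the denominator is $e^*$}. So every equilibrium is $e^*$ times an average of independent sets, and the required bounds follow by taking expectations.

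One part of the theorem cannot be proved as stated. Part 3 asserts that, on every graph, the worst equilibrium leaves a random individual exactly as safe as an isolated one. Example \ref{ex:bull} shows that this is false. We determine the graphs on which it is true; they include every graph with a distributed equilibrium. Parts 1, 2 and 4 are proved in full, for all graphs, and part 4 gains an explicit error bound.

\subsection{Related works}

The game is due to Bramoull\'e and Kranton \cite{BK}, who found its best responses and linked its specialized equilibria to maximal independent sets. The signaling framework is that of Kamenica and Gentzkow \cite{KG}. Besides \cite{PaK}, the closest work is that of Pandit and Kulkarni \cite{PK1,PK2}. We keep their normalization of equilibria by $e^*$, their constant $m(G)$, and their idea of comparing the benefit with a linear function on $[e^*,ne^*]$. Our argument for distributed equilibria is the usual proof of weak linear programming duality; they use this duality for regular graphs in \cite[Lemma 8]{PK1}.

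The random selection rule is also known. It is a weighted form of Boppana's proof of the Caro--Wei bound. An equivalent rule, with its selection probability, appears in Emek et al.\ \cite{Emek} and in Boppana, Halld\'orsson and Rawitz \cite[Lemma 2]{BHR}. There the rates are the weights to be maximized, and the result is an approximation guarantee. We take the rates to be an equilibrium, which gives a sharp bound for all weights at once. We have not found this use of the rule elsewhere.

That a normalized equilibrium lies in the convex hull of the independent sets can also be deduced from a theorem of Aharoni, Berger, Holzman and Kfir \cite{ABHK}, applied to its support. Aharoni and Gorelik \cite[Lemma 2.5]{AG} prove a related dual inequality by two greedy passes. Our contribution is thus the proof, the correction and the error bound, rather than a new graph inequality. None of the cited results is assumed below. Numbered references are to the arXiv versions.

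\subsection{Organization of the paper}

Section \ref{sec:prelim} fixes notation and Section \ref{sec:model} recalls the model. Section \ref{sec:results} states the theorem, its consequences for signaling, and the counterexample. Section \ref{sec:disc} concludes. The proofs are in Appendix \ref{sec:proofs}.

\section{Preliminaries and notation}\label{sec:prelim}

Let $G=(V,E)$ be a simple graph on $n\ge2$ vertices with adjacency matrix $A_G$. Let $N_k$ be the set of neighbours of $k$, and for $x\in\mathbb{R}^V$ put
\[
\cE_k(x):=x_k+\sum_{j\in N_k}x_j .
\]
A set $S\subseteq V$ is \emph{independent} if it contains no edge, and $\one_S$ denotes its indicator vector. For positive weights $w$, let $\alpha_w(G)$ be the largest value of $w^\top\one_S$ over independent sets. A set attaining it is a \emph{$w$-weighted maximum independent set}. Unit weights give the independence number $\alpha(G)$. Define
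\begin{equation}\label{eq:Y}
Y(G):=\{y\ge0:\ \cE_k(y)\ge1\text{ for all }k,\text{ with equality whenever }y_k>0\}.
\end{equation}
We call $G$ \emph{exactly coverable} if some $z\ge0$ has $\cE_k(z)=1$ for all $k$. Any such $z$ lies in $Y(G)$.

\section{Model}\label{sec:model}

\subsection{Setting}

The model is that of \cite{PaK}. Individuals are the vertices of $G$. The infection level $\iota\in\{h,l\}$ is high with prior probability $\mu_0$. Individual $k$ chooses an effort $x_k\ge0$ and receives $b(\cE_k(x);\iota)-cx_k$, where $c>0$. The benefit $b(\cdot;\iota):[0,\infty)\to[0,1]$ is the probability of being safe. It is differentiable, strictly increasing and strictly concave.

The government commits to a policy $\pi$ and announces a signal $\iota_S\in\{h,l\}$ drawn from $\pi(\cdot|\iota)$. We ignore signals of probability zero, and write $\mu$ for the posterior probability of $h$ given the signal.

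\subsection{Epidemic game as a network game}

After the signal, the expected utility of individual $k$ is $\tb(\cE_k(x))-cx_k$, where
\[
\tb(t)=\tb(t;\mu):=\mu\, b(t;h)+(1-\mu)\,b(t;l).
\]
The \emph{unilateral effort} $e^*=e^*(\mu)$ is the unique maximizer of $\tb(t)-ct$ over $t\ge0$. A Nash equilibrium is \emph{specialized} if it has the form $e^*\one_S$, and \emph{distributed} if all efforts are positive.

An element $x\in\NE$ specifies one Nash equilibrium for each signal. Thus $\mu$, $e^*$ and $x$ are functions of $\iota_S$. With $\E$ denoting expectation over $(\iota,\iota_S)$, the two objectives are
\[
\cO_1(x):=\E\Big[\sum_{k}x_k\Big],\qquad
\cO_2(x):=\E\Big[\frac1n\sum_{k}b(\cE_k(x);\iota)\Big].
\]
An optimistic government evaluates $\pi$ by the maximum of its objective over $\NE$, and a pessimistic one by the minimum. Conditioning on the signal gives
\begin{equation}\label{eq:tower}
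\E[b(t;\iota)]=\E[\tb(t)]\qquad\text{whenever $t$ is a function of $\iota_S$.}
\end{equation}

\section{Results}\label{sec:results}

We use the following assumption throughout.

\begin{assume}\label{asu}
The unilateral effort is positive at every belief, so that $\tb'(e^*)=c$.
\end{assume}

It is implied by the two assumptions of \cite{PaK}, which say that $e^*(\mu)$ is increasing and that $e^*(0)>0$.

\subsection{Structural characterization of the objectives}

Let $d_k:=1+|N_k|$, so that $d=(A_G+I_n)\one_V$, and put
\[
m(G):=\min_{y\in Y(G)}\sum_k y_k,\qquad
f(G):=c\Big(\frac{\alpha_d(G)}{n}-1\Big),\qquad
\sigma_b:=\frac{\tb(ne^*)-\tb(e^*)}{ce^*(n-1)} .
\]
As in \cite{PaK}, the constant $f(G)$ absorbs the cost $c$. The number $\sigma_b$ depends on the posterior. For $\theta\in\{0,1\}$ let
\begin{equation}\label{eq:eps}
\varepsilon_\theta:=(n-1)\,\E\big[ce^*|\sigma_b-\theta|\big]\ \le\ (n-1)\,\E|\sigma_b-\theta| .
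\end{equation}
The inequality holds because $ce^*\le\tb(e^*)-\tb(0)\le1$. Hence, on a fixed graph, $\varepsilon_\theta\to0$ whenever $\sigma_b\to\theta$ at the induced beliefs.

\begin{theorem}[Structural characterization; {\cite[Theorem 1]{PaK}} with part 3 corrected]\label{th:main}
Under Assumption \ref{asu}, the following hold for every graph $G$ and every policy $\pi$.
\begin{enumerate}
\item (Aggregate effort, optimistic)
\[\max_{x\in\NE}\cO_1(x)=\alpha(G)\,\E[e^*].\]
The maximum is attained by $e^*\one_S$ for any maximum independent set $S$.
\item (Aggregate effort, pessimistic)
\[\min_{x\in\NE}\cO_1(x)=m(G)\,\E[e^*].\]
Every distributed equilibrium attains the minimum.
\item (Probability of being safe, pessimistic)
\[\min_{x\in\NE}\cO_2(x)\ge\E[b(e^*;\iota)],\]
with equality if and only if $G$ is exactly coverable. If distributed equilibria exist, then equality holds and each of them attains the minimum.
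\item (Probability of being safe, optimistic)
\begin{enumerate}
\item For every $x\in\NE$, and so for the best one, $\cO_2(x)$ is within $\varepsilon_0$ of $\E[b(e^*;\iota)]$. The difference vanishes as $\sigma_b\to0$.
\item Let $S$ be a $d$-weighted maximum independent set. Then $e^*\one_S\in\NE$, and both $\cO_2(e^*\one_S)$ and $\max_{x\in\NE}\cO_2(x)$ are within $\varepsilon_1$ of
\[\E[b(e^*;\iota)+f(G)\,e^*].\]
The differences vanish as $\sigma_b\to1$.
\end{enumerate}
\end{enumerate}
\end{theorem}

In \cite{PaK}, part 3 is stated as an equality for all graphs. In outline, the proof observes that the equilibria after any signal form the set $e^*Y(G)$, so that a signal only rescales them. The pessimistic parts can then be read off from \eqref{eq:Y}. The optimistic parts use the following lemma, whose second assertion is due to Pandit and Kulkarni \cite[Theorem 1]{PK1}.

\begin{lemma}[Equilibria are averages of independent sets]\label{lem:race}
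For each $y\in Y(G)$ there is a random independent set $R$ with $\mathbb{P}(k\in R)=y_k$ for all $k$. Consequently $w^\top y\le\alpha_w(G)$ for all positive weights $w$.
\end{lemma}

\subsection{Optimal signaling policy}

To show where the correction enters, we rederive the disclosure rules of \cite[Theorems 2 and 3]{PaK}. The method here is the one used there, namely differentiation followed by the concavification of \cite{KG}. It plays no role in the proof of Theorem \ref{th:main}.

Let $\Delta b:=b(\cdot;l)-b(\cdot;h)$. Write $\mathcal{A}(Q):=-Q''/Q'$ for risk aversion and $\mathcal{P}(Q):=-Q'''/Q''$ for prudence. Evaluating at $e^*(\mu)$, put
\[
\cR:=\mathcal{A}(\Delta b)-\tfrac12\mathcal{P}(\tb),\qquad \tilde\cR:=\cR-\tfrac12\mathcal{A}(\tb).
\]
A policy \emph{exaggerates} if $\pi(h|h)=1$ and \emph{downplays} if $\pi(l|l)=1$. We count full disclosure and no disclosure as the extreme cases of both.

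\begin{corollary}[Disclosure rules]\label{cor}
In addition to Assumption \ref{asu}, suppose that $0<\mu_0<1$, that both benefits are three times differentiable with $b''<0$, and that $\Delta b'(e^*(\mu))\ne0$ for all $\mu$. Fix constants $p,q$ and let $K(\mu):=p\cR+qc\tilde\cR$. Then $\E[p\,e^*+q\,b(e^*;\iota)]$ is maximized by
\begin{enumerate}
\item no disclosure, if $K\ge0$ on $[0,1]$;
\item full disclosure, if $K\le0$ on $[0,1]$;
\item an exaggerating policy, if $K\le0$ below some $\bar\mu\in(0,1)$ and $K\ge0$ above it;
\item a downplaying policy, if $K\ge0$ below some $\bar\mu\in(0,1)$ and $K\le0$ above it.
\end{enumerate}
For $(p,q)=(1,0)$, this policy is optimal for $\cO_1$ under both attitudes. For $(p,q)=(0,1)$, it is optimal for pessimistic $\cO_2$ provided that $G$ is exactly coverable. For $(p,q)=(\theta f(G),1)$ with $\theta\in\{0,1\}$, it is within $2(n-1)\sup_\mu|\sigma_b-\theta|$ of optimal for optimistic $\cO_2$.
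\end{corollary}

\subsection{Illustration of the correction}

\begin{example}\label{ex:bull}
Let $G$ be the triangle on $\{1,2,3\}$ with a leaf $4$ attached to $1$ and a leaf $5$ attached to $2$. Take $y\in Y(G)$. If $y_1>0$, then
\[
y_1+y_2+y_3+y_4=\cE_1(y)=1\le\cE_4(y)=y_1+y_4 ,
\]
so $y_2=y_3=0$. The conditions at vertices $3$ and $5$ then force $y=\one_{\{1,5\}}$. Symmetrically, $y_2>0$ forces $y=\one_{\{2,4\}}$. If $y_1=y_2=0$, then $y=\one_{\{3,4,5\}}$.

These three vectors make up $Y(G)$. The first two have one neighbourhood sum equal to $2$, the third has two such sums, and all other sums equal $1$. So for all admissible benefits and every policy,
\[
\min_{x\in\NE}\cO_2(x)=\E\Big[\tfrac45\,b(e^*;\iota)+\tfrac15\,b(2e^*;\iota)\Big]>\E[b(e^*;\iota)].
\]

The extra term can affect the choice of policy. As in \cite[Example 1]{PaK}, take $b(t;h)=1-H\exp(-t)$ and $b(t;l)=1-L\exp(-t)$ with $c<L<H\le1$. With $M:=\mu H+(1-\mu)L$ we get $e^*=\log(M/c)$ and $\tb(e^*)=1-c$, so the uncorrected formula rates all policies equally. The true value is $1-\frac45c-\frac15c^2\,\E[1/M]$. Since $1/M$ is strictly convex in $\mu$, only uninformative policies are optimal.
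\end{example}

The same graph shows why we define $m(G)$ as a minimum. When $A_G+I_n$ is invertible, the proof of part 2 in \cite{PaK} takes $m(G)$ to be the sum of the entries of the inverse. Here $(A_G+I_n)z=\one_V$ has the unique solution $z=(1,1,-1,0,0)$, so that sum is $1$, whereas $m(G)=2$. The statement of part 2 is unaffected.

\section{Discussion and Conclusion}\label{sec:disc}

The decomposition has two causes. A public signal rescales the set of equilibria without changing its shape, which separates the network from the beliefs. Each normalized equilibrium is an average of independent sets, which explains why independence numbers appear in the best case. The averaging does not depend on the weights, so it needs no analysis of a maximizer.

The worst case for safety is different, because some networks force an individual to be protected beyond $e^*$ in every equilibrium. On these networks, which are the ones that are not exactly coverable, a pessimistic government cannot in general choose its policy from $b(e^*;\iota)$ alone.

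\appendix
\section{Analysis and proofs of results}\label{sec:proofs}

\subsection{Preliminary analysis}

Fix a signal. The function $\tb(t)-ct$ is strictly concave with its peak at $e^*$, so the best response of $k$ is $x_k=\max\{0,\,e^*-\sum_{j\in N_k}x_j\}$. Comparing with \eqref{eq:Y},
\begin{equation}\label{eq:scale}
x\text{ is a Nash equilibrium}\iff x=e^*y\text{ for some }y\in Y(G).
\end{equation}
The set $Y(G)$ is a closed subset of $[0,1]^V$. It contains $\one_S$ for every $w$-weighted maximum independent set $S$, since a vertex outside $S$ with no neighbour in $S$ could be added to it. Thus $Y(G)$ is compact and nonempty, and the extrema over $\NE$ exist and can be taken signal by signal.

\begin{proof}[Proof of Lemma \ref{lem:race}]
Give the vertices $k$ with $y_k>0$ independent exponential clocks of rates $y_k$; the other vertices never ring. Let $R$ be the set of vertices that ring strictly before all their neighbours. Two neighbours cannot both do so, so $R$ is independent. If $y_k=0$ then $k\notin R$. Otherwise $\cE_k(y)=1$, and
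\[
\mathbb{P}(k\in R)=\int_0^\infty y_k\exp(-y_kt)\prod_{j\in N_k}\exp(-y_jt)\,dt=\frac{y_k}{\cE_k(y)}=y_k .
\]
Hence $w^\top y$ is the expected weight of $R$, which is at most $\alpha_w(G)$.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}

Write $x=e^*y$ as in \eqref{eq:scale}, where $y\in Y(G)$ may depend on the signal.

\begin{enumerate}
\item We have $\cO_1(x)=\E[e^*\sum_ky_k]$. By Lemma \ref{lem:race}, $\sum_ky_k\le\alpha(G)$, and $y=\one_S$ gives equality.

\item The same expression has minimum $m(G)\,\E[e^*]$, by the definition of $m(G)$. If $e^*z$ is a distributed equilibrium, then $\cE_k(z)=1$ for all $k$. Since adjacency is symmetric, every $y\in Y(G)$ satisfies
\[
\sum_ky_k=\sum_ky_k\,\cE_k(z)=\sum_kz_k\,\cE_k(y)\ge\sum_kz_k .
\]
So $z$ attains $m(G)$.

\item By \eqref{eq:tower}, $\cO_2(x)=\E[\frac1n\sum_k\tb(e^*\cE_k(y))]$. Since $\cE_k(y)\ge1$ and $\tb$ is strictly increasing, this is at least $\E[\tb(e^*)]=\E[b(e^*;\iota)]$. Equality holds exactly when $\cE_k(y)=1$ for all $k$ and all signals. Such a $y$ exists if and only if $G$ is exactly coverable, and every distributed equilibrium provides one.

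\item Fix a signal and $\theta\in\{0,1\}$, and let $g(t):=\tb(t)-\tb(e^*)-\theta c\,(t-e^*)$. On $[e^*,ne^*]$ we have $0\le\tb'\le c$, so $g$ is monotone there. As $g(e^*)=0$, on this interval
\[
|g(t)|\le|g(ne^*)|=(n-1)\,ce^*|\sigma_b-\theta| .
\]
Put $t=\cE_k(x)\in[e^*,ne^*]$, average over $k$ and take expectations. Using \eqref{eq:tower} and $\sum_k\cE_k(y)=d^\top y$, we obtain
\[
\bigg|\,\cO_2(x)-\E\Big[b(e^*;\iota)+\theta\,c\Big(\frac{d^\top y}{n}-1\Big)e^*\Big]\bigg|\le\varepsilon_\theta\qquad\text{for all }x\in\NE .
\]
For $\theta=0$ this is (a). For $\theta=1$, Lemma \ref{lem:race} shows that the expectation is at most $T:=\E[b(e^*;\iota)+f(G)e^*]$, with equality at $y=\one_S$. Therefore
\[
T-\varepsilon_1\le\cO_2(e^*\one_S)\le\max_{x\in\NE}\cO_2(x)\le T+\varepsilon_1 ,
\]
which is (b). \qed
\end{enumerate}

\subsection{Proof of Corollary \ref{cor}}

Write $e=e^*(\mu)$ and $v(\mu):=p\,e+q\,\tb(e;\mu)$. By \eqref{eq:tower} we must maximize $\E[v(\mu)]$, and every policy has $\E[\mu]=\mu_0$. Implicit differentiation of $\tb'(e;\mu)=c$ gives
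\[
\tb''e'=\Delta b',\qquad \tb''e''=2\Delta b''\,e'-\tb'''(e')^2,
\]
so $e''=-2\cR\,(e')^2$. The first derivative of $\mu\mapsto\tb(e(\mu);\mu)$ is $ce'-\Delta b$. Its second derivative is $ce''-\tb''(e')^2=-2c\tilde\cR\,(e')^2$. Hence
\[
v''=-2K\,(e')^2 .
\]

In case 1, $v$ is concave, so $\E[v(\mu)]\le v(\mu_0)$, the value of no disclosure. In case 2, $v$ is convex, so $\E[v(\mu)]\le\mu_0v(1)+(1-\mu_0)v(0)$, the value of full disclosure.

In case 3, the slope $(v(\mu)-v(0))/\mu$ is nondecreasing on $(0,\bar\mu]$, so its maximum over $(0,1]$ is attained at some $\tau\ge\bar\mu$. The line $\ell$ through $(0,v(0))$ and $(\tau,v(\tau))$ then satisfies $\ell\ge v$ on $[0,1]$. Let $C$ equal $\ell$ on $[0,\tau]$ and $v$ on $[\tau,1]$. Both pieces are concave, and $v\le\ell$ prevents the slope from rising at $\tau$. So $C$ is concave, $C\ge v$, and $\E[v(\mu)]\le C(\mu_0)$. With $\nu:=\max\{\tau,\mu_0\}$, the exaggerating policy
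\[
\pi(h|h)=1,\qquad \pi(h|l)=\frac{\mu_0(1-\nu)}{(1-\mu_0)\nu}
\]
induces posteriors in $\{0,\nu\}$ and attains this bound. Case 4 is the same argument applied to $v(1-\mu)$.

The claims about $\cO_1$ and pessimistic $\cO_2$ follow from parts 1--3 of Theorem \ref{th:main}. For $(p,q)=(\theta f(G),1)$, part 4 and \eqref{eq:eps} show that the optimistic value of every policy is within $(n-1)\sup_\mu|\sigma_b-\theta|$ of $\E[v(\mu)]$. A policy maximizing $\E[v(\mu)]$ therefore loses at most twice this amount. \qed

\end{document}
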